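\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,natbib}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\newcommand{\pMSE}{\mathit{pMSE}}

\title{A short proof of the null distribution of the propensity score
utility measure for synthetic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The propensity score mean-squared error ($\pMSE$) measures how well a
classifier can tell synthetic records from original ones. Snoke, Raab,
Nowok, Dibben and Slavkovic found that, for a logistic classifier and a
correct synthesis model, it is asymptotically a multiple of a chi-squared
variable. We give a short and complete proof. One application of the
Cauchy--Schwarz inequality bounds the distance from the logistic fit to the
least squares fit, and the central limit theorem does the rest. The
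regression coefficients never enter. The original derivation assumes that
the fitted scores are nearly constant, and here this is a conclusion. The
same inequality gives the mean and standard deviation of the $\pMSE$, and
covers incomplete synthesis and pairs of syntheses.
\end{abstract}

\section{Introduction}
An agency that releases synthetic data in place of confidential records
needs to know how closely the two agree. \citet{Woo} proposed fitting a model
that predicts the source of each record, and using the spread of its
predictions, the $\pMSE$, as a measure of disagreement. Even a correct
synthesis gives a positive value, so a reference distribution is needed.
\citet{Snoke} obtained one for logistic regression, and it is used to
standardize the measure in the \emph{synthpop} package \citep{Raab}.

Their derivation linearizes the reweighted least squares equations, assuming
that every fitted score is close to the proportion of synthetic records. They
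report being unable to relax this assumption, and support it by simulation.
The difficulty is that the fitted scores are defined only implicitly. We
avoid it by expanding the logit at the ordinary least squares fit, which has
a closed form. The monotonicity of the logit then controls the logistic fit
without any prior knowledge of where it lies.

Section~2 fixes notation and Section~3 discusses earlier approaches.
Section~4 states the theorem and its extensions, and Section~5 concludes. The
proofs are in the Appendix, where Sections~\ref{app:lemma} and~\ref{app:main}
contain the whole proof of the chi-squared limit.

\section{Brief Review of the Propensity Score Measure}
Stack $n_1$ original and $n_2$ synthetic records, and put $N=n_1+n_2$,
$c=n_2/N$ and $w=c(1-c)$. Let $I_i$ be $1$ for a synthetic record and $0$
otherwise. The $N\times k$ predictor matrix $Z$ has rows $(1,z_i')$, with
$k\ge2$ fixed. Logistic regression of $I$ on $Z$ by maximum likelihood gives
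scores $\hat p_i$, and we define
\[
\pMSE=\frac1N\sum_{i=1}^N(\hat p_i-c)^2,\qquad
T=\frac{N\,\pMSE}{(1-c)^2c}.
\]
If the likelihood has no maximum, the $\hat p_i$ may be given any values in
$[0,1]$.

Write $\bar z_{orig}$, $\bar z_{syn}$ and $\bar z$ for the means of the $z_i$
over the original, synthetic and combined records, and set
\[
d=\bar z_{syn}-\bar z_{orig},\qquad
S=\frac1N\sum_{i=1}^N(z_i-\bar z)(z_i-\bar z)',\qquad
Q=n_2\,d'S^{-1}d.
\]
As in \citet{Snoke}, the original data are held fixed. The synthetic records
are independent draws from a fitted model $f(y\mid\hat\theta)$, and
probabilities refer to these draws. Limits are as $N\to\infty$, and
$\Rightarrow$ denotes convergence in distribution.

\section{Earlier Approaches to the Null Distribution}
The closest work is Appendix~I of \citet{Snoke}, to which both the result and
the approximation of $T$ by a quadratic form in $d$ are due. For saturated
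models the scores are cell proportions, and \citet{Raab} note that the
$\pMSE$ is then exactly a multiple of a chi-squared statistic for tables. For
general models, $(1-c)Q$ is the classical score statistic for testing that
all slopes vanish.

A rigorous proof can be assembled from general theory for the coefficients.
The convexity method of \citet{HP} approximates the log-likelihood by a
quadratic, makes the approximation uniform on compact sets, and shows that
the two maximizers are close. \citet{Bach} uses self-concordance, and
\citet{Kuch} uses a fixed point theorem with bounds on the variation of the
Hessian. Each route has to localize the coefficients, and must be followed by
a further expansion to pass from coefficients to scores. Our argument has
neither step.

Its ingredients have precedents. The existence part of our lemma is a
criterion of the kind given by \citet{Hab}. The inequality is the usual
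stability argument for a monotone equation, as in the lemma of \citet{Cea}
in numerical analysis. The near agreement of a nonlinear and a linear
solution of the same moment constraints is familiar from survey calibration
\citep{DS}. We have not seen these ideas applied to the $\pMSE$. All that we
need from them is proved below.

\section{The Null Distribution for Synthetic Data}
\subsection{Theoretical results for complete synthesis}
Let $U$ and $W$ be the vectors $z_i$ of a uniformly chosen original record
and a uniformly chosen synthetic record. We put the conditions of
\citet[Section~4.1.1 and Appendix~I]{Snoke} in the following precise form.
\begin{itemize}
\item[(C1)] The proportion $c$ is bounded away from $0$ and $1$.
\item[(C2)] $\Var(U)$ and $\Var(W)$ converge to the same positive definite
matrix $V$, and $\|U\|^2$ and $\|W\|^2$ are uniformly integrable as $N$
varies.
\item[(C3)] $b=\sqrt{n_2}\,(E[W]-\bar z_{orig})\to0$.
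\end{itemize}
Since the scores average to $c$, (C1) follows from their assumption that the
scores stay away from $0$ and $1$. Condition (C2) is the large-sample meaning
of correct synthesis. It holds for almost every original sample if the
predictors have a finite nonsingular covariance matrix, $\hat\theta$ is
strongly consistent, and the law and second moments of the predictors are
continuous in $\theta$. Condition (C3) is their assumption that the synthesis
reproduces the original means in expectation, with a small error allowed. If
the conditions hold only in probability over the original sample, so do the
conclusions, by passing to almost surely convergent subsequences.

\medskip\noindent\textbf{Theorem.} \emph{Assume (C1) and (C2).}
\begin{itemize}\itshape
\item[(a)] Under (C3), the logistic fit exists with probability tending to
one, $\max_i|\hat p_i-c|\to0$ in probability, and $T\Rightarrow\chi^2_{k-1}$.
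That is, the $\pMSE$ is asymptotically distributed as
\[
\frac{(1-c)^2c}{N}\,\chi^2_{k-1}.
\]
\item[(b)] Under (C3), $E[\pMSE]\sim(k-1)(1-c)^2c/N$. If $E\|W\|^4$ is also
bounded, then $\mathit{StDev}(\pMSE)\sim\sqrt{2(k-1)}\,(1-c)^2c/N$.
\item[(c)] If (C3) fails, the conclusion of (a) fails.
\end{itemize}

Part (a) is the result of \citet{Snoke}, whose formulae for the mean and
standard deviation are those of the limiting distribution. Part (b) adds that
the moments of the statistic itself obey these formulae.

Part (c) shows that (C3) cannot be weakened. The condition holds with $b=0$
when an exponential family is fitted by maximum likelihood and the predictors
are linear in its sufficient statistics. It does not follow from consistency
of $\hat\theta$ alone. For instance, take the correct model $N(\theta,1)$
with $\theta=0$, $\hat\theta=\bar y$, $n_1=n_2$ and the single predictor
$y^2$. Then $b=\sqrt{n_1}(1+\bar y^2-\overline{y^2})$, whose limiting
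distribution over original samples is $N(0,2)$.

\subsection{Incomplete synthesis and pairs of syntheses}\label{sec:ext}
Suppose that each record keeps its values of some variables $X$, and that the
other variables are drawn independently for each record, given $X$. Let $k^*$
count the intercept and the predictors that involve a synthesized variable.
Correct synthesis now means (C2) with $V=\Var(z)$, together with
\[
\frac1{n_2}\sum_{i:\,I_i=1}\Var(z_i)\to\Gamma=E[\Var(z\mid X)],
\]
where $(X,z)$ follows the generating model. Assume (C3) as well. We show in
Appendix~\ref{app:ext} that
\begin{equation}\label{eq:partial}
T\Rightarrow\sum_{j=1}^{k^*-1}\lambda_j\xi_j^2,
\end{equation}
where the $\xi_j$ are independent standard Normal variables and the
$\lambda_j\in[0,1]$ are the $k^*-1$ largest eigenvalues of $V^{-1}\Gamma$.

This limit is the $\chi^2_{k^*-1}$ given by \citet{Snoke} exactly when
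$E[z\mid X]$ is an affine function of the unchanged predictors. That
qualification is needed. Let $(X,Y)$ be standard bivariate Normal with
correlation $\rho$, $0<|\rho|<1$. Synthesize $Y$ by Normal linear regression
on $X$, and take $z=(X,Y,XY)'$. The normal equations give $b=0$, and
\[
V=\begin{pmatrix}1&\rho&0\\ \rho&1&0\\0&0&1+\rho^2\end{pmatrix},\qquad
\Gamma=(1-\rho^2)\,\mathrm{diag}(0,1,1).
\]
The weights in (\ref{eq:partial}) are therefore $1$ and
$(1-\rho^2)/(1+\rho^2)$.

Finally, suppose that two independent complete syntheses of equal size are
compared with each other. Then $T\Rightarrow2\chi^2_{k-1}$, which is the
doubling found by \citet{Snoke}. Only the conditions on $W$ in (C2) are
needed for this.

\section{Conclusions}
The logistic and least squares fits solve the same linear equations, and this
keeps them close whenever the least squares fit is nearly constant. The null
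distribution of the $\pMSE$ is thus reduced to that of a difference of means.
The comparison, inequality (\ref{eq:sandwich}) below, is deterministic, so a
different synthesis scheme changes only the final appeal to the central limit
theorem.

\appendix
\section{Appendix: Proofs}
Let $L$ be the column space of $Z$. A scalar also stands for the
corresponding constant vector, which lies in $L$. Functions act on vectors
coordinatewise, and all norms are Euclidean.

\subsection{A comparison inequality for the logistic fit}\label{app:lemma}
\textbf{Lemma.} \emph{Suppose that $q\in(0,1)^N$ and $Z'q=Z'I$. Then the
logistic fit exists, and}
\begin{equation}\label{eq:lemma}
\|\hat p-q\|\le\tfrac14\|\logit q-v\|\qquad\text{for every }v\in L.
\end{equation}

\noindent\emph{Proof.} For $\eta\in L$ we have $I'\eta=q'\eta$, so the
log-likelihood is
\[
\sum_i\{q_i\eta_i-\log(1+e^{\eta_i})\}\le-\sum_i\min(q_i,1-q_i)\,|\eta_i|.
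\]
It therefore attains its maximum on $L$, at a unique point $\logit\hat p$ by
strict concavity. The likelihood equations $Z'\hat p=Z'I$ show that
$q-\hat p$ is orthogonal to $L$, which contains both $\logit\hat p$ and $v$.
As the derivative of the logit is at least $4$,
\[
4\|q-\hat p\|^2\le(q-\hat p)'(\logit q-\logit\hat p)
=(q-\hat p)'(\logit q-v).
\]
Now apply the Cauchy--Schwarz inequality. \hfill$\square$

\subsection{The chi-squared limit}\label{app:main}
\textbf{Comparison with least squares.} Suppose that $S$ is invertible, and
put
\[
\tilde p_i=c+w\,d'S^{-1}(z_i-\bar z),\qquad \delta=\max_i|\tilde p_i-c|.
\]
Then $\tilde p\in L$ and $\|\tilde p-c\|^2=Nw^2d'S^{-1}d=(1-c)^2c\,Q$. Also
$Z'\tilde p=Z'I$, because
\begin{equation}\label{eq:match}
\sum_i(\tilde p_i-c)\,(1,z_i')=(0,Nw\,d')=\sum_i(I_i-c)\,(1,z_i').
\end{equation}
So whenever the logistic fit exists, $\hat p-\tilde p$ is orthogonal to $L$
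and
\begin{equation}\label{eq:pyth}
N\,\pMSE=\|\tilde p-c\|^2+\|\hat p-\tilde p\|^2.
\end{equation}

If $|p-c|\le w/2$, then $p(1-p)\ge w-|p-c|\ge w/2$. Hence $0<p<1$,
$\logit'(p)\le2/w$ and $|\logit''(p)|\le4/w^2$. When $\delta\le w/2$ we may
therefore apply the lemma with $q=\tilde p$ and the tangent approximation
$v=\logit c+(\tilde p-c)/w\in L$. Taylor's theorem gives
$|\logit\tilde p_i-v_i|\le2(\tilde p_i-c)^2/w^2$. Thus the fit exists and
\begin{equation}\label{eq:close}
\|\hat p-\tilde p\|\le\frac{\delta}{2w^2}\,\|\tilde p-c\|.
\end{equation}
Substituting in (\ref{eq:pyth}), we obtain
\begin{equation}\label{eq:sandwich}
Q\le T\le\Big(1+\frac{\delta^2}{4w^4}\Big)Q
\qquad\text{whenever }\delta\le w/2.
\end{equation}

\noindent\textbf{Passage to the limit.} We use two textbook results on
triangular arrays of $n$ independent vectors. If the norm of a uniformly
chosen term is uniformly integrable, the centred average tends to $0$ in
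probability (the weak law of large numbers). If its squared norm is uniformly
integrable and the average covariance matrix tends to $\Gamma$, then
$\sqrt n$ times the centred average tends in distribution to $N(0,\Gamma)$
(the Lindeberg--Feller theorem; \citealp[Proposition~2.27]{vdV}).

By (C2) and (C3), the second result gives $\sqrt{n_2}\,d\Rightarrow N(0,V)$.
The first shows that the empirical covariance matrix $S_{syn}$ of the
synthetic $z_i$ tends to $V$, so that
\[
S=(1-c)\Var(U)+c\,S_{syn}+w\,dd'\to V\quad\text{in probability}.
\]
Hence $Q\Rightarrow\chi^2_{k-1}$. For each $\epsilon>0$, the expected number
of records with $\|z_i\|>\epsilon\sqrt N$ is at most
\[
\epsilon^{-2}\big\{E[\|U\|^2;\|U\|>\epsilon\sqrt N]
+E[\|W\|^2;\|W\|>\epsilon\sqrt N]\big\}\to0.
\]
It follows that
\[
\delta\le2\|S^{-1}d\|\max_i\|z_i\|=O_P(N^{-1/2})\,o_P(N^{1/2})=o_P(1).
\]
Since $w$ is bounded away from zero, the fit exists with probability tending
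to one, and (\ref{eq:sandwich}) gives $T\Rightarrow\chi^2_{k-1}$. By
(\ref{eq:close}), $\max_i|\hat p_i-c|\le\delta+\delta\sqrt Q/(2w^2)=o_P(1)$.
This proves (a). \hfill$\square$

\subsection{The expectation and standard deviation}
To control rare syntheses we use the lemma again, with a $q$ that differs
from $c$ only on a bounded set of original records. Let $J$ index the
original records with $\|z_i\|\le R$, let $\bar z_J$ be their mean, and put
$S_J=N^{-1}\sum_{i\in J}(z_i-\bar z_J)(z_i-\bar z_J)'$. By uniform
integrability, $S_J-(1-c)\Var(U)\to0$ as $R\to\infty$, uniformly in $N$. So
we can fix $R$ and $\kappa>0$ such that all eigenvalues of $S_J$ are at least
$\kappa$ for large $N$. Define
\[
q_i=c+w\,d'S_J^{-1}(z_i-\bar z_J)\quad(i\in J),\qquad q_i=c\quad(i\notin J).
\]
Then $Z'q=Z'I$ as in (\ref{eq:match}), and $|q_i-c|\le wK\|d\|$ with
$K=2R/\kappa$.

If $K\|d\|\le1/2$, the lemma with $v=\logit c$ gives
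$\|\hat p-q\|\le\|q-c\|/(2w)$. Hence $\|\hat p-c\|\le\|q-c\|/w$ and
$\pMSE\le K^2\|d\|^2$. Otherwise $\pMSE\le1<4K^2\|d\|^2$. In both cases
\begin{equation}\label{eq:dom}
T\le4K^2\|D\|^2/w^2,\qquad\text{where }D=\sqrt{n_2}\,d.
\end{equation}

For nonnegative integrable variables that converge in distribution to an
integrable limit, convergence of the means to the mean of the limit is
equivalent to uniform integrability \citep[Theorems~3.5 and~3.6]{Bill}. Each
coordinate of $D$ satisfies $D_j\Rightarrow N(0,V_{jj})$ and
$E[D_j^2]=\Var(W_j)+b_j^2\to V_{jj}$. So the $D_j^2$ are uniformly
integrable, as is $T$ by (\ref{eq:dom}), and $E[T]\to k-1$. If $E\|W\|^4$ is
bounded, then
\[
E[(D_j-b_j)^4]=3\Var(W_j)^2+O(1/n_2),
\]
and so $E[D_j^4]\to3V_{jj}^2$. The same reasoning makes $T^2$ uniformly
integrable, and $\Var(T)\to2(k-1)$. This proves (b). \hfill$\square$

\subsection{Necessity of the condition on the means}
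Without (C3) we still have $\sqrt{n_2}\,d-b\Rightarrow N(0,V)$ and
$S=O_P(1)$, and $S\ge(1-c)\Var(U)$ is invertible for large $N$. If (C3)
fails, there is a subsequence along which either $b\to b_0\ne0$ or
$\|b\|\to\infty$. In the first case the argument of Appendix~\ref{app:main}
gives a noncentral chi-squared limit with parameter $b_0'V^{-1}b_0>0$. In the
second, $Q\to\infty$ in probability, while $T\ge Q$ whenever the fit exists,
by (\ref{eq:pyth}). This proves (c). \hfill$\square$

\subsection{Unchanged variables and pairs of synthetic datasets}
\label{app:ext}
In both settings of Section~\ref{sec:ext}, the random records are independent
and the arguments for $S\to V$ and $\max_i\|z_i\|=o_P(\sqrt N)$ apply as
before. Only the limit $G$ of $\sqrt{n_2}\,d$ changes, and
(\ref{eq:sandwich}) gives $T\Rightarrow G'V^{-1}G$.

For a pair of syntheses, $d$ is the difference of two independent means with
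the same expectation. Thus $G\sim N(0,2V)$ and
$T\Rightarrow2\chi^2_{k-1}$.

For incomplete synthesis, $G\sim N(0,\Gamma)$. The rows of $\Gamma$ for the
$k-k^*$ unchanged predictors vanish, so its rank is at most $k^*-1$. Moreover
$V-\Gamma=\Var(E[z\mid X])$ is positive semidefinite, so the eigenvalues of
$V^{-1}\Gamma$ lie in $[0,1]$. Diagonalizing gives (\ref{eq:partial}).
Comparing means, the limit is $\chi^2_{k^*-1}$ exactly when all $k^*-1$
weights equal $1$, that is, when $V-\Gamma$ has rank $k-k^*$. The unchanged
predictors are coordinates of $E[z\mid X]$ and already have a nonsingular
covariance matrix of that size. The rank is therefore $k-k^*$ exactly when
the other coordinates are almost surely affine functions of them.
\hfill$\square$

\end{document}
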